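# Minimax Estimation of Mediation Effects with Two Continuous Mediators Missing Not at Random

Claude

*Autonomous unpublished manuscript*

*Abstract:* When two parallel mediators are missing not at random (MNAR), each carries information about the other, and completeness conditions can identify natural direct and indirect effects. For continuous mediators, identification does not say how accurately these effects can be estimated. This paper answers that question for a binary outcome that follows a logistic model, with bounded mediators whose densities and response probabilities are unspecified. If the treatment coefficient is nonzero, the direct, total indirect, mediator-specific and mediated interactive effects all have the exact minimax rate $n^{-\omega/2}/\log n$. The exponent $\omega\in(0,1)$ is a harmonic measure, given by elliptic integrals in the regression coefficients. The rate is the same under four MNAR mechanisms, so allowing missingness to depend also on the treatment and the outcome does not slow it. A single estimator attains the rate without knowing the coefficients or the mechanism. No finite degree of smoothness improves the exponent. By comparison, the distribution function of a mediator cannot be estimated faster than $1/\log n$.

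## 1. Introduction

Mediation analysis asks how much of a treatment effect passes through specified intermediate variables. Natural direct and indirect effects give this question a counterfactual meaning (Robins and Greenland, 1992; Pearl, 2001). With two causally unordered mediators, the indirect effect splits further into two mediator-specific effects and an interaction (Taguri et al., 2018; Xia and Chan, 2022).

Mediators are often missing for reasons related to their own values. Identification then usually relies on a shadow variable and a completeness condition (d'Haultfœuille, 2010). Zuo et al. (2025) and Nguyen et al. (2024) developed this approach for a single mediator. A binary outcome is too coarse to serve as the shadow of a continuous mediator, a difficulty also met by Jiang et al. (2026). A second mediator can remove it, because Y. Li et al. (2023) showed that self-censored variables can serve as shadows for one another. Jin et al. (2026) proposed four MNAR mechanisms for two parallel mediators. They gave identification conditions for discrete mediators, and remarked that completeness should cover continuous mediators under their first two mechanisms.

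Less is known about estimation. Root-$n$ inference is available when a certain integral equation has a square-integrable solution (Severini and Tripathi, 2012; W. Li et al., 2023). Shan et al. (2026) developed efficient inference for mediation with nonignorably missing confounders. Chen and Reiss (2011) obtained minimax rates for the entire solution of an ill-posed moment equation, and these rates are logarithmic in severely ill-posed cases. These results do not determine where mediation effects fall between the two extremes.

The application in Jin et al. (2026) shows why this matters. Its outcome is an indicator of renal impairment, and its mediators are indicators of high blood pressure and high white blood cell count. Both underlying measurements are continuous, and nonresponse may well depend on their actual values. If they are kept continuous, how accurately can the effects be estimated? Does the answer depend on which mechanism is assumed?

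We answer both questions for the main-effects logistic outcome model. The minimax rate is $n^{-\omega/2}/\log n$, with an explicit $\omega\in(0,1)$. The lower bound holds under the most restrictive mechanism with known regression coefficients. The upper bound holds under the most general mechanism with unknown coefficients. We know of no earlier minimax rate for natural effects with continuous MNAR mediators.

Several tools are borrowed. That harmonic measure governs the stability of analytic continuation is classical; see Demanet and Townsend (2019), Grabovsky and Hovsepyan (2020) and Trefethen (2020) for sharp deterministic power laws. The conformal map we use is familiar from Zolotarev's problem (Beckermann and Townsend, 2017). Donoho and Liu (1991) related moduli of continuity to minimax rates for linear functionals, and Polyanskiy and Wu (2019) evaluated such moduli by complex analysis. Our estimator uses the pairwise likelihood of Liang and Qin (2000) and regularization in the manner of Miller (1970). The work specific to mediation lies in reducing the effects to a continuation problem with an unknown kernel, controlling the product of two inversion errors, and constructing alternatives that are invisible in both treatment arms.

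Section 2 sets out the model, and Section 3 the missingness mechanisms. Section 4 contains the minimax results. Section 5 evaluates the exponent in an example, and Section 6 discusses limitations. All proofs are in the Supplementary Materials, which follow the main text.

## 2. Notation and assumptions

Let $T$ be a binary treatment and $Y$ a binary outcome. The mediators $M_1,M_2$ are continuous with known bounded ranges, rescaled to $[0,1]$. Put $R_i=1$ when $M_i$ is observed and $R_i=0$ otherwise. The data are $n$ independent copies of $(T,Y,R_1,R_2,R_1M_1,R_2M_2)$. Covariates are suppressed, so the results describe one stratum of a discrete covariate.

Write $f_{it}$ for the density of $M_i$ given $T=t$, and let
$$\mu_{ty}(m,z)=P(Y=y\mid T=t,M_1=m,M_2=z),\qquad \mu_t=\mu_{t1}.$$

**Assumption 1 (Parallel mediation).** Consistency and composition hold. For all $t,t',t'',m,z$:

- $T\perp\!\!\!\perp Y(t,m,z)$ and $T\perp\!\!\!\perp (M_1(t),M_2(t))$;
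- $(M_1(t),M_2(t))\perp\!\!\!\perp Y(t,m,z)\mid T=t$;
- $Y(t,m,z)\perp\!\!\!\perp(M_1(t'),M_2(t''))$ and $M_1(t')\perp\!\!\!\perp M_2(t'')$.

These are Assumptions 1–4 of Jin et al. (2026). We use only two consequences. The first is $M_1\perp\!\!\!\perp M_2\mid T$. The second is the mediation formula in their Theorem 1,
$$\psi_{tt't''}:=\mathbb E\,Y\{t,M_1(t'),M_2(t'')\}=\iint \mu_t(m,z)f_{1t'}(m)f_{2t''}(z)\,dm\,dz. \tag{2.1}$$
The five effects of interest are
$$\begin{gathered}\mathrm{NDE}=\psi_{100}-\psi_{000},\qquad \mathrm{NIE}=\psi_{111}-\psi_{100},\\ \mathrm{NIE}_{M_1}=\psi_{110}-\psi_{100},\qquad \mathrm{NIE}_{M_2}=\psi_{101}-\psi_{100},\\ \mathrm{MI}=\psi_{111}-\psi_{110}-\psi_{101}+\psi_{100}.\end{gathered}$$

**Assumption 2 (Logistic outcome).** With $\sigma(v)=1/(1+e^{-v})$,
$$\mu_t=\sigma(\eta_t),\qquad \eta_t(m,z)=\alpha+\tau t+\beta_1m+\beta_2z.$$
For a fixed $B>1$, the vector $\vartheta=(\alpha,\tau,\beta_1,\beta_2)$ lies in
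$$\Theta=\{|\alpha|\le B,\ |\tau|\le B,\ B^{-1}\le|\beta_i|\le B\ (i=1,2)\}.$$

**Assumption 3 (Overlap).** For a fixed $\kappa\in(0,1/4)$, we have $\kappa\le P(T=1)\le1-\kappa$, and $\kappa\le f_{it}\le\kappa^{-1}$ on $[0,1]$.

With complete data, all five effects are estimable at rate $n^{-1/2}$ by logistic regression and empirical averaging.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and $L_0^2$ is the subspace of functions with integral zero. Define the mutually adjoint operators
$$A_{1t}g(z)=\int_0^1\mu_t(m,z)g(m)\,dm,\qquad A_{2t}g(m)=\int_0^1\mu_t(m,z)g(z)\,dz.$$
The function $G_{it}=A_{it}f_{it}$ is the outcome risk in arm $t$ after averaging over $M_i$.

## 3. Missing data mechanisms

Following Jin et al. (2026), let $R_1$ and $R_2$ be independent given $(T,M_1,M_2,Y)$, with
$$P(R_i=1\mid T,M_1,M_2,Y)=\rho_i(M_i,T,Y).$$
We assume $\rho_i\ge\kappa$. The four mechanisms differ in the arguments on which $\rho_i$ may depend.

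| Mechanism | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Arguments of $\rho_i$ | $M_i$ | $M_i,T$ | $M_i,Y$ | $M_i,T,Y$ |

Let $\mathcal P_j(\vartheta)$ be the set of laws satisfying Assumptions 1–3 and Mechanism $j$, with coefficient vector $\vartheta$. Apart from the stated bounds, $f_{it}$ and $\rho_i$ are arbitrary measurable functions. Every $\mathcal P_j(\vartheta)$ contains $\mathcal P_1(\vartheta)$ and is contained in $\mathcal P_4(\vartheta)$.

Fix $t$, and write $G^{(1)}=G_{1t}$ and $G^{(0)}=1-G_{1t}$. Given $T=t$, $Y=y$, $R_2=1$ and $M_2=z$, the density of $M_1$ is $f_{1t}(m)\mu_{ty}(m,z)/G^{(y)}(z)$. Hence, under Mechanism 4,
$$\mathbb E\left\{\frac{R_1}{\mu_{ty}(M_1,M_2)}\,\Big|\,T=t,Y=y,R_2=1,M_2=z\right\}=\frac{a_y}{G^{(y)}(z)}, \tag{3.1}$$
where $a_y=\int f_{1t}(m)\rho_1(m,t,y)\,dm\in[\kappa,1]$. Given $\vartheta$, the left side involves only observed data. Its reciprocal $U_y(z)$ satisfies
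$$a_0U_0+a_1U_1=1,\qquad G_{1t}=a_1U_1. \tag{3.2}$$

**Theorem 1.** *In the model $\bigcup_{\vartheta\in\Theta}\mathcal P_4(\vartheta)$, the observed-data law identifies $\vartheta$, all $f_{it}$, and hence all five effects.*

Theorem 1 is a constructive instance of the completeness principle of Y. Li et al. (2023). Its role here is to supply the equations used for estimation.

## 4. Estimability under MNAR mechanisms

Throughout this section $\vartheta\in\Theta$ and $\tau\ne0$.

### 4.1 The rate exponent

Replacing $Y$ by $1-Y$, or $M_i$ by $1-M_i$, preserves each mechanism and changes the effects at most by sign. After such recoding we may suppose that $\tau,\beta_1,\beta_2>0$. Put
$$x_1=-e^{-\alpha},\quad x_2=-e^{-\alpha-\beta_1},\quad x_3=1,\quad x_4=e^{\beta_2},\quad x^*=e^{\beta_2+\tau},$$
and $D(x)=\prod_{j=1}^4(x-x_j)$. Define
$$\omega_1=1-\frac{\int_{x_4}^{x^*}D(x)^{-1/2}\,dx}{\int_{x_2}^{x_3}D(x)^{-1/2}\,dx}. \tag{4.1}$$
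Define $\omega_2$ by exchanging $\beta_1$ and $\beta_2$, and set
$$\omega=\min(\omega_1,\omega_2),\qquad r_n=\frac{n^{-\omega/2}}{\log n}.$$
The number $\omega_1$ lies in $(0,1)$ and is a harmonic measure. It is the probability that planar Brownian motion started at $x^*$ hits $[x_3,x_4]$ before $[x_1,x_2]$.

To see why it appears, note that treatment acts on the outcome exactly as a shift of the second mediator does. Thus
$$\psi_{100}=\int_0^1G_{10}(z+\tau/\beta_2)f_{20}(z)\,dz.$$
The data reveal the analytic curve $G_{10}$ on $[0,1]$, and the effects require its values up to $1+\tau/\beta_2$. In the variable $x=e^{\beta_2z}$, the curve is observed on $[x_3,x_4]$, is singular on $[x_1,x_2]$, and must be continued to $x^*$.

### 4.2 Estimability under MNAR mechanism 1

For an integer $s\ge0$, let $\mathcal P_1^s(\vartheta)$ consist of the laws in $\mathcal P_1(\vartheta)$ for which every $f_{it}$ and $\rho_i$ belongs to $C^s[0,1]$, with derivatives of orders $1,\dots,s$ bounded by $2$ in absolute value.

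**Theorem 2.** *The following bounds hold even for estimators that know $\vartheta$.*

*(1) Let $\theta$ be any of the five effects. For every $s\ge0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_1^s(\vartheta)}P\left\{|\hat\theta-\theta|\ge c\,r_n(\log n)^{-4s}\right\}\ge\frac14.$$

*(2) Let $\theta=P(M_i>m_0\mid T=0)$, where $0<m_0<1$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_1(\vartheta)}P\left\{|\hat\theta-\theta|\ge c/\log n\right\}\ge\frac14.$$

In particular, confidence intervals of length $O(n^{-1/2})$ cannot have uniform 95% coverage for any of the effects, whatever the value of $s$.

### 4.3 Estimability under MNAR mechanism 4

Split the sample into two halves and proceed as follows. If any step is undefined, the estimator returns zero.

**Step 1 (Coefficients up to sign).** In the first half, group the complete cases with $T=t$ and $Y=1$ into disjoint pairs, separately for each $t$. For a pair with mediator values $(m,z)$ and $(m',z')$, put
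$$\Lambda_{t,\vartheta}=\log\frac{\mu_t(m,z)\mu_t(m',z')}{\mu_t(m,z')\mu_t(m',z)}.$$
Let $\tilde\vartheta$ maximize, over $\Theta^+=\{\vartheta\in\Theta:\beta_1>0\}$, the sum over $t$ of the average of $\log\sigma(\Lambda_{t,\vartheta})$. Since $\sigma(v)=e^v\sigma(-v)$, we have $\Lambda_{t,-\vartheta}=\Lambda_{t,\vartheta}$. Both $\tilde\vartheta$ and $-\tilde\vartheta$ therefore remain candidates.

**Step 2 (Risk curves and sign).** For each candidate, fit the regressions (3.1) on the second half by least squares, using polynomials of degree $J=\lceil\log^2n\rceil$. Let $\hat U_y$ be the reciprocals of the fits. Choose $(\hat a_0,\hat a_1)$ to minimize $\|a_0\hat U_0+a_1\hat U_1-1\|$, and put $\hat G_{1t}=\hat a_1\hat U_1$. Obtain $\hat G_{2t}$ symmetrically. Keep the candidate $\hat\vartheta$ with the smaller minimum for $(i,t)=(1,0)$.

**Step 3 (Regularized inversion).** With $\hat A_{it}$ computed from $\hat\vartheta$, let
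$$\hat f_{it}=\arg\min\left\{n\|\hat A_{it}f-\hat G_{it}\|^2+\|f\|^2:\ f\in L^2[0,1],\ \textstyle\int f=1\right\}.$$

**Step 4 (Substitution).** Insert $\hat\vartheta$ and the $\hat f_{it}$ into (2.1), and form the five contrasts.

**Theorem 3.** *For each of the five effects $\theta$, this estimator satisfies*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_4(\vartheta)}P\left\{|\hat\theta-\theta|>Cr_n\right\}=0.$$

The procedure does not use $\vartheta$, $\omega$ or $\kappa$.

### 4.4 The common minimax rate

Theorem 2 with $s=0$, Theorem 3 and the nesting of the models give the main result.

**Theorem 4.** *Under each of Mechanisms 1–4, each of $\mathrm{NDE}$, $\mathrm{NIE}$, $\mathrm{NIE}_{M_1}$, $\mathrm{NIE}_{M_2}$ and $\mathrm{MI}$ has minimax rate in probability exactly $n^{-\omega/2}/\log n$ over $\mathcal P_j(\vartheta)$. The rate is the same whether $\vartheta$ is known or unknown.*

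**Remark 1.** Under Mechanisms 2 and 4, the obstruction is present at every interior law. Fix a law whose densities lie in $[2\kappa,(2\kappa)^{-1}]$ and whose response probabilities lie in $[2\kappa,1-\kappa]$. The same model contains a sequence of alternatives that cannot be consistently distinguished from it, and whose NDE and NIE differ from its own by at least $cr_n$.

## 5. Numerical illustration

Take $\beta_1=\beta_2=\beta>0$ and $\alpha=-\beta$, so that the control risk is one half at the centre of the mediator square. Then $D(x)=(x^2-1)(x^2-e^{2\beta})$. Substituting $x=e^\beta/v$ in the numerator of (4.1) gives
$$\omega=\frac12+\frac{\mathcal I(e^{-\tau})}{2\,\mathcal I(1)},\qquad \mathcal I(y)=\int_0^y\frac{dv}{\sqrt{(1-v^2)(1-e^{-2\beta}v^2)}}.$$
As $\beta\to\infty$, this tends to $\tfrac12+\pi^{-1}\arcsin(e^{-\tau})$.

**Table 1.** The exponent $\omega/2$. With complete data the exponent is $0.5$.

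| Treatment odds ratio $e^\tau$ | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| $\beta=1$ | 0.429 | 0.363 | 0.331 | 0.289 |
| $\beta\to\infty$ | 0.432 | 0.366 | 0.333 | 0.290 |

A treatment odds ratio of two slows the rate to roughly $n^{-1/3}$. Small odds ratios also matter. The numerator in (4.1) has an inverse square-root singularity at $x_4$, so $1-\omega$ is of order $\sqrt{\tau}$ as $\tau\downarrow0$.

## 6. Discussion

Under MNAR missingness, mediation effects can be much easier to estimate than the mediator distributions that define them. In the model studied here the effects converge at a polynomial rate, whereas a prevalence such as that of high blood pressure converges at best logarithmically. The polynomial rate is still slower than $n^{-1/2}$. When a parametric analysis reports intervals of that length, their precision therefore depends on its additional restrictions on the mediator densities or response probabilities.

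Excluding the treatment or the outcome from the response model does not improve the worst-case rate. This supports using Mechanism 4 when those exclusions are doubtful. The comparison concerns rates only. The constants may differ, and under Mechanisms 1 and 3 particular laws may be easier than the worst case.

The results use the logistic link, the absence of product terms in the linear predictor, and mediator densities bounded below on known intervals. Other links, unbounded mediators and continuous covariates are not covered, and we have not studied finite-sample performance. For $s\ge1$, Theorems 2 and 3 determine the power of $n$ but leave the power of $\log n$ open.

## Supplementary Materials

Positive constants $c,C$ may change from line to line. They may depend on $\vartheta,B,\kappa,s$, but not on $n$ or the law. All $O_P$ statements are uniform over $\mathcal P_4(\vartheta)$. Sections S1, S2 and S5 use the recoding of Section 4.1.

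### S1. Expansion of the logistic kernel

Let $E=[x_3,x_4]$, $F=[x_1,x_2]$ and $\xi(m)=-e^{-\alpha-\beta_1m}\in F$. For $x\in\mathbb C\setminus F$ define
$$\mathcal Kg(x)=\int_0^1\frac{x}{x-\xi(m)}\,g(m)\,dm.$$
Then $A_{1t}g(z)=\mathcal Kg(e^{\tau t+\beta_2z})$.

Let $S$ be the branch of $\sqrt D$ on $\mathbb C\setminus(E\cup F)$ with $S(x)\sim x^2$ at infinity. Its boundary values from above are $\mathrm i|S|$ on $E$ and $-\mathrm i|S|$ on $F$. On the closed upper half-plane put
$$u(x)=\gamma\int_{x_4}^x\frac{d\zeta}{S(\zeta)},\qquad \gamma=\frac{\pi}{\int_E|D|^{-1/2}},\qquad \ell=\gamma\int_{x_2}^{x_3}D^{-1/2}.$$
By the Schwarz–Christoffel theorem, $u$ maps the upper half-plane conformally onto the rectangle $(0,\ell)+\mathrm i(0,\pi)$. It sends $x_4,x_3,x_2,x_1$ to $0,\ \mathrm i\pi,\ \ell+\mathrm i\pi,\ \ell$. In particular,
$$u^*:=u(x^*)=(1-\omega_1)\ell\in(0,\ell).$$
Define $u$ in the open lower half-plane by $u(\bar x)=\overline{u(x)}$. Then $u$ is analytic across $(x_4,\infty)$. The function $1-\operatorname{Re}u/\ell$ is continuous on the Riemann sphere and harmonic off $E\cup F$. It equals $1$ on $E$ and $0$ on $F$, which gives the interpretation of $\omega_1$ in Section 4.1.

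Write $u=\mathrm i\chi$ on $E$, and $u\{\xi(m)\}=\ell+\mathrm i\varphi(m)$ on $F$. Then $|d\chi|=\gamma\,dx/|S|$ and $d\varphi=\gamma\,d\xi/|S|$, and $\varphi$ increases from $0$ to $\pi$.

Reflection in the sides of the rectangle shows that the inverse function $m(\varphi)$ extends to an even, $2\pi$-periodic function analytic in a strip about the real axis. It is therefore an analytic function of $\cos\varphi$. Since $\varphi'(m)$ is of exact order $\{m(1-m)\}^{-1/2}$, that function has a nonvanishing derivative on $[-1,1]$. Hence $\cos\varphi(m)$ is analytic near $[0,1]$.

**Lemma 1.** *For $j\ge1$, the function $W_j=\sinh(ju)/S$ is analytic on the sphere minus $F$. Uniformly for $v$ in a compact subinterval of $(0,\ell)$,*
$$|W_j(x)|\le Ce^{jv}\quad\text{whenever }\operatorname{Re}u(x)\le v. \tag{S.1}$$
*Moreover,*
$$\mathcal K[\varphi'\cos j\varphi](x)=-\pi\gamma\,\frac{xW_j(x)}{\sinh j\ell}. \tag{S.2}$$
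*For $g\in L_0^2$ and $g_j=\int_0^1g\cos(j\varphi)\,dm$,*
$$\mathcal Kg(x)=-2\gamma x\sum_{j\ge1}\frac{g_jW_j(x)}{\sinh j\ell},\qquad |g_j|\le C\min\{\|g\|,\ e^{j\ell}\|A_{10}g\|\}. \tag{S.3}$$

*Proof.* The function $W_j$ is real on the real line outside $E\cup F$, and equals $\sin(j\chi)/|S|$ on $E$. It is bounded near $x_3$ and $x_4$, and vanishes at infinity. Schwarz reflection gives the asserted analyticity.

On $\{\operatorname{Re}u=v\}$, we have $|\sinh ju|\le e^{jv}$ and $|S|\ge c$. The maximum principle on the compact subset $\{\operatorname{Re}u\le v\}$ of the sphere gives (S.1).

On the upper side of $F$, $\operatorname{Im}W_j=\sinh(j\ell)\cos(j\varphi)/|S|$. The endpoint singularities have order $1/2$, so Cauchy's formula gives
$$W_j(x)=\frac1\pi\int_F\frac{\operatorname{Im}W_j(\xi+\mathrm i0)}{\xi-x}\,d\xi=\frac{\sinh j\ell}{\pi\gamma}\int_0^\pi\frac{\cos j\varphi}{\xi-x}\,d\varphi.$$
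This is (S.2). It also gives the cosine coefficients of $x/(x-\xi)$ as a function of $\varphi$. They decay geometrically by (S.1), so the cosine series converges uniformly. Integrating it against $g$ removes the constant term and yields the series in (S.3).

Finally, orthogonality of the functions $\sin j\chi$ gives
$$\int_E\mathcal Kg(x)\sin(j\chi)\,\frac{dx}{x}=-\frac{\pi g_j}{\sinh j\ell}.$$
Here $dx/x=\beta_2\,dz$, so $|g_j|\le Ce^{j\ell}\|A_{10}g\|$. The bound $|g_j|\le\|g\|$ is immediate. ∎

If $g\in L_0^2$ and $A_{10}g=0$, then $g$ is orthogonal to every polynomial in $\cos\varphi$, so $g=0$. Exchanging the mediators, or replacing $\alpha$ by $\alpha+\tau$, shows that every $A_{it}$ is injective on $L_0^2$. This argument does not require $\tau\neq0$.

### S2. Stability of the cross-world terms

For $g\in L_0^2$ put $N_{it}(g)=(\|g\|^2+n\|A_{it}g\|^2)^{1/2}$.

**Lemma 2.** *There are $c,C>0$ such that, for all $g,h\in L_0^2$,*
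$$\int_0^1|A_{11}g|\le C\,\frac{n^{-\omega_1/2}}{\log n}\,N_{10}(g), \tag{S.4}$$
$$|\langle A_{11}g,h\rangle|\le C\,n^{-\omega_1/2-c}\,N_{10}(g)N_{20}(h). \tag{S.5}$$

*Proof.* Normalize so that $N_{10}(g)=N_{20}(h)=1$. For $0<b<\ell$, splitting the sum at $j=\log n/(2\ell)$ gives
$$\sum_{j\ge1}\min(1,n^{-1/2}e^{j\ell})\,e^{-jb}\le C_b\,n^{-b/(2\ell)}, \tag{S.6}$$
where $C_b$ is locally bounded in $b$. Together with Lemma 1, this yields
$$|\mathcal Kg(x)|\le C|x|\,n^{-(1-v/\ell)/2}\quad\text{whenever }\operatorname{Re}u(x)\le v, \tag{S.7}$$
uniformly for $v$ in compact subintervals of $(0,\ell)$.

Let $v(z)=\max\{\operatorname{Re}u(e^{\tau+\beta_2z}),u^*/2\}$. This function is nondecreasing, with $v(1)=u^*$ and $v'(1)>0$. Hence $v(z)\le u^*-c(1-z)$ on $[0,1]$. By (S.7),
$$|A_{11}g(z)|\le Cn^{-\omega_1/2-c(1-z)}.$$
Integration proves (S.4).

For (S.5), let $\varphi_2$ and $\ell_2$ be the analogues of $\varphi$ and $\ell$ for the second mediator. Let $z(\zeta)$ be the extended inverse of $\varphi_2$, and put $x(\zeta)=e^{\tau+\beta_2z(\zeta)}$. This function is even, $2\pi$-periodic and analytic in a strip. We claim that, for a constant $C_0$ and all small $\varepsilon$,
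$$\operatorname{Re}u\{x(a+\mathrm iy)\}\le u^*+C_0\varepsilon^2\qquad(a\in\mathbb R,\ |y|\le\varepsilon).$$

If $\operatorname{Re}u\{x(a)\}\le u^*/2$, the claim follows from uniform continuity. Otherwise $u\circ x$ is analytic and bounded in a disc of fixed radius about $a$, and is real on the real axis. Its first-order Taylor term in $\mathrm iy$ is then purely imaginary, and $u\{x(a)\}\le u^*$. This proves the claim.

By (S.7), the even periodic function $\mathcal Kg\{x(\zeta)\}$ is bounded by $Cn^{-\omega_1/2+C_1\varepsilon^2}$ on $|\operatorname{Im}\zeta|\le\varepsilon$, where $C_1=C_0/(2\ell)$. Its $j$th cosine coefficient is at most twice this bound times $e^{-j\varepsilon}$.

Integrate its cosine series, evaluated at $\zeta=\varphi_2(z)$, against $h(z)$. The constant term vanishes. Applying (S.3) and (S.6) to the second mediator gives
$$|\langle A_{11}g,h\rangle|\le C_\varepsilon\,n^{-\omega_1/2+C_1\varepsilon^2-\varepsilon/(2\ell_2)}.$$
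A sufficiently small fixed $\varepsilon$ proves (S.5). ∎

### S3. Proof of Theorem 1

**Lemma 3.** *The map $\vartheta\mapsto(\Lambda_{0,\vartheta},\Lambda_{1,\vartheta})$ into $L^2([0,1]^4)^2$ is injective on $\Theta^+$, and its inverse is Lipschitz.*

*Proof.* The mixed derivative of $\Lambda_{t,\vartheta}$ in $(m,z)$ is $-b\,\sigma'(\eta_t)$, where $b=\beta_1\beta_2$. By analyticity it is determined on all of $\mathbb R^2$. Its value of largest modulus is $-b/4$, which determines $b$. The function then determines $|\eta_t|$, and hence the affine function $\eta_t$ up to sign. The condition $\beta_1>0$ fixes the sign.

Suppose that a directional derivative of the map vanishes. Denoting this derivative by a dot, we have $\dot b\,\sigma'(\eta_t)+b\,\sigma''(\eta_t)\dot\eta_t=0$ on $\mathbb R^2$. On the line $\eta_t=0$ this gives $\dot b=0$. It follows that $\dot\eta_t=0$ for both $t$, so the direction is zero. A smooth map that is injective on a compact set, and has injective derivative there, has a Lipschitz inverse on its image. ∎

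Let $U_y^-$ be the reciprocal of the left side of (3.1) when $\mu_{ty}$ is computed with $-\vartheta$ in place of the true $\vartheta$.

**Lemma 4.** *Uniformly over $\mathcal P_4(\vartheta)$, the Gram matrix of $(U_0,U_1)$ has eigenvalues bounded away from zero, and*
$$\inf_{a_0,a_1\in\mathbb R}\|a_0U_0^-+a_1U_1^--1\|\ge c.$$

*Proof.* Write $G=G_{1t}$. The first assertion follows from $|G'|\ge c$ and $a_y\in[\kappa,1]$.

Put $x=e^{\beta_2z}$. Since $\sigma(v)/\sigma(-v)=e^v$, the calculation behind (3.1) shows that $U_1^-$ and $U_0^-$ are constant multiples of $G/x$ and $x(1-G)$. The constants are bounded above and away from zero.

A linear relation among $1$, $G/x$ and $x(1-G)$ would make $G$ a real rational function of $x$. But $G/x$ is the Cauchy transform of a positive density on a negative interval. By Stieltjes inversion, its boundary values there are nonreal almost everywhere. The three functions are therefore linearly independent.

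The admissible densities form a weakly compact set, and $A_{1t}$ is a compact operator. Hence the possible $G$ form a compact subset of $L^2$. The Gram determinant of the three functions is continuous and positive on this set, which gives the uniform bound. ∎

*Proof of Theorem 1.* Among complete cases with $T=t$ and $Y=1$, the mediator density is $\mu_t(m,z)$ times a function of $m$ and a function of $z$. Its log cross-ratio is therefore $\Lambda_{t,\vartheta}$. Lemma 3 identifies $\vartheta$ up to sign. Lemma 4 and (3.2) identify the sign, the constants $a_y$ and $G_{1t}$, and likewise $G_{2t}$. Injectivity of $A_{it}$ on $L_0^2$ identifies $f_{it}$. ∎

### S4. Proof of Theorem 3

**The coefficients.** Put $\vartheta^+=\operatorname{sgn}(\beta_1)\vartheta$. With probability tending to one, each arm supplies at least $cn$ pairs in Step 1. Given their number, the pairs are independent, with a common density bounded above and away from zero.

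Exchanging $z$ and $z'$ negates every $\Lambda_{t,\vartheta'}$ and multiplies the pair density by $e^{-\Lambda_{t,\vartheta}}$. Condition on the pair up to this exchange. If $\mathcal L$ is the expected criterion, then $\mathcal L(\vartheta^+)-\mathcal L(\vartheta')$ is a sum over $t$ of expected Kullback–Leibler divergences between Bernoulli laws with logits $\Lambda_{t,\vartheta}$ and $\Lambda_{t,\vartheta'}$. These logits are bounded, so Lemma 3 gives
$$\mathcal L(\vartheta^+)-\mathcal L(\vartheta')\ge c|\vartheta'-\vartheta^+|^2\qquad(\vartheta'\in\Theta^+).$$

On a ball containing $\Theta$, the summands of the sample criterion $\mathcal L_n$ have bounded parameter derivatives of every order. Variance bounds and Sobolev's inequality give $\sup|\nabla(\mathcal L_n-\mathcal L)|=O_P(n^{-1/2})$. Since $\mathcal L_n(\tilde\vartheta)\ge\mathcal L_n(\vartheta^+)$, it follows that $\tilde\vartheta-\vartheta^+=O_P(n^{-1/2})$.

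For now, let $\hat\vartheta$ denote the correctly signed candidate $\operatorname{sgn}(\beta_1)\tilde\vartheta$. It depends only on the first half of the sample.

**The risk curves.** Say that a random function $e$ has *property (N)* if
$$\|e\|_\infty=O_P(n^{-1/2}\log^3n)\quad\text{and}\quad\langle e,h\rangle=O_P(n^{-1/2})$$
for every $h$ with $\|h\|\le1$ that depends only on $n$, $P$ and the first half of the sample. This property is preserved by sums and by multiplication with uniformly bounded nonrandom functions. It holds whenever $\|e\|_\infty=O_P(n^{-1/2})$.

**Lemma 5.** *Each $e_{it}=\hat G_{it}-\hat A_{it}f_{it}$ has property (N). Step 2 selects the correctly signed candidate with probability tending to one, uniformly over $\mathcal P_4(\vartheta)$.*

*Proof.* Consider one regression (3.1), with regression function $H=1/U_y$. It uses at least $cn$ observations with probability tending to one. Its design density is bounded above and away from zero.

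The squares of the orthonormal Legendre polynomials of degree at most $J$ sum to at most $(J+1)^2$. Their empirical Gram matrix therefore differs from its mean by $O_P(J^2n^{-1/2})$ in Frobenius norm. With probability tending to one, its eigenvalues lie in $[c,C]$. Also, every polynomial $p$ of degree at most $J$ satisfies $\|p\|_\infty\le(J+1)\|p\|$.

The function $H$ is analytic and uniformly bounded in a fixed complex neighbourhood of $[0,1]$. By Bernstein's approximation theorem, some polynomial $H^*$ of degree at most $J$ satisfies $\|H^*-H\|_\infty\le Ce^{-cJ}$. The response in the regression can thus be written as
$$H^*(M_2)+\left\{\frac{R_1}{\mu_{ty}(M_1,M_2)}-H(M_2)\right\}+r,\qquad |r|\le C|\hat\vartheta-\vartheta|+Ce^{-cJ}.$$

Least squares reproduces $H^*$. It contracts the empirical norm, so the fit to $r$ has $L^2$ norm $O_P(n^{-1/2})$. Given the design and the first half, the fit to the bounded middle term has coefficients with mean zero and covariance at most $Cn^{-1}$ times the identity. Its inner product with $h$ is therefore $O_P(n^{-1/2})$, and its supremum norm is $O_P(J^{3/2}n^{-1/2})$. Hence the error $\hat H-H$ of the fit has property (N).

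Since $H\ge\kappa$,
$$\hat U_y-U_y=-(\hat H-H)/H^2+O_P(n^{-1}\log^6n)$$
in supremum norm, so $\hat U_y-U_y$ has property (N). The quantities $\langle\hat U_y,\hat U_{y'}\rangle$ and $\langle\hat U_y,1\rangle$ are then root-$n$ consistent. Lemma 4 and (3.2) give $\hat a_y-a_y=O_P(n^{-1/2})$. Thus $\hat G_{it}-G_{it}$ has property (N). So does $e_{it}$, because $\|(\hat A_{it}-A_{it})f_{it}\|_\infty=O_P(n^{-1/2})$.

For the correct candidate, the minimum in Step 2 is $o_P(1)$. For the other candidate, the same regression argument gives $\|\hat U_y-U_y^-\|_\infty=o_P(1)$. By Lemma 4 and its proof, the minimum for that candidate stays bounded away from zero. ∎

It therefore suffices to analyse the estimator with the correct sign.

**The inversion.** Put $\Delta_{it}=\hat f_{it}-f_{it}\in L_0^2$.

**Lemma 6.** *We have $N_{it}(\Delta_{it})=O_P(\log^3n)$. For every nonrandom $h\in L^2$, which may depend on $P$,*
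$$|\langle h,\Delta_{it}\rangle|=O_P(1)\cdot\sup\{\langle h,g\rangle:g\in L_0^2,\ N_{it}(g)\le1\}.$$

*Proof.* Drop the subscripts, and define $Q(g,g')=\langle g,g'\rangle+n\langle\hat Ag,\hat Ag'\rangle$ on $L_0^2$. The norms $Q(g,g)^{1/2}$ and $N(g)$ agree up to the factor $1+\sqrt n\,\|\hat A-A\|_{\rm op}=O_P(1)$. The first-order condition in Step 3 is
$$Q(\Delta,g)=n\langle e,\hat Ag\rangle-\langle f,g\rangle\qquad(g\in L_0^2).$$
Taking $g=\Delta$ gives $Q(\Delta,\Delta)^{1/2}\le\sqrt n\,\|e\|+\|f\|$. This proves the first assertion.

Let $v\in L_0^2$ satisfy $Q(v,g)=\langle h,g\rangle$ for all $g\in L_0^2$. Its randomness comes only from the first half of the sample. Taking $g=v$ in the first-order condition gives
$$\langle h,\Delta\rangle=\langle\sqrt n\,e,\sqrt n\,\hat Av\rangle-\langle f,v\rangle.$$
Both $\|v\|$ and $\sqrt n\,\|\hat Av\|$ are at most $Q(v,v)^{1/2}$. By property (N), the right side is $O_P(1)\,Q(v,v)^{1/2}$. Finally,
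$$Q(v,v)^{1/2}=\sup\{\langle h,g\rangle:Q(g,g)\le1\},$$
and the equivalence of norms completes the proof. ∎

**The effects.** The conclusions of Lemma 6 are unchanged by the recoding of Section 4.1, so Lemma 2 applies. Since $\|\hat f_{it}\|=O_P(\log^3n)$, replacing $\hat\vartheta$ by $\vartheta$ in Step 4 costs $O_P(n^{-1/2}\log^6n)$. Up to an error of this order,
$$\hat\psi_{tt't''}-\psi_{tt't''}=\langle A_{1t}\Delta_{1t'},f_{2t''}\rangle+\langle A_{2t}\Delta_{2t''},f_{1t'}\rangle+\langle A_{1t}\Delta_{1t'},\Delta_{2t''}\rangle.$$

Any term containing an error $\Delta_{it}$ from the same arm $t$ as the kernel is $O_P(n^{-1/2}\log^6n)$. This follows from $\|A_{it}\Delta_{it}\|=O_P(n^{-1/2}\log^3n)$ and adjointness. Such terms are $o_P(r_n)$ because $\omega<1$.

The five effects involve only $\psi_{000}$ and the $\psi_{1t't''}$, so three kinds of term remain.

- By Lemma 6, (S.4) and $f_{2t''}\le\kappa^{-1}$, we have $\langle A_{11}\Delta_{10},f_{2t''}\rangle=O_P(n^{-\omega_1/2}/\log n)$.
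- By symmetry, $\langle A_{21}\Delta_{20},f_{1t'}\rangle=O_P(n^{-\omega_2/2}/\log n)$.
- By Lemma 6 and (S.5), $\langle A_{11}\Delta_{10},\Delta_{20}\rangle=O_P(n^{-\omega_1/2-c}\log^6n)$.

Each is $O_P(r_n)$, which proves Theorem 3. ∎

### S5. Proofs of Theorem 2 and Remark 1

We perturb the first mediator and obtain the bound with $\omega_1$. Exchanging the mediators gives the bound with $\omega_2$.

**The perturbation.** Put $p=2s+2$ and
$$q(\zeta)=(1-\zeta^2)^p(e^{2\ell}\zeta^2-1)=\sum_lq_l\zeta^l,\qquad w_k=\varphi'\sum_lq_l\cos\{(k+l)\varphi\}.$$
For $k\ge1$, $w_k$ has integral zero. Since $1-e^{2\mathrm i\varphi}=-2\mathrm ie^{\mathrm i\varphi}\sin\varphi$,
$$w_k=(-4)^{s+1}\varphi'\sin^p\!\varphi\,\left[e^{2\ell}\cos\{(k+p+2)\varphi\}-\cos\{(k+p)\varphi\}\right].$$
The factor $\varphi'\sin^p\varphi=-(\cos\varphi)'(1-\cos^2\varphi)^{s+1/2}$ belongs to $C^s[0,1]$. The function $\cos j\varphi$ is a Chebyshev polynomial in the analytic function $\cos\varphi$. By Markov's inequality for polynomials, its $r$th derivative in $m$ is $O(j^{2r})$. Hence
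$$\|w_k^{(r)}\|_\infty\le Ck^{2r}\qquad(0\le r\le s). \tag{S.8}$$

Apply (S.2), and replace $1/\sinh j\ell$ by $2e^{-j\ell}+O(e^{-3j\ell})$. Using (S.1) and
$$q(e^{\pm u-\ell})=\pm2e^{\pm u}\sinh(u)\,(1-e^{\pm2u-2\ell})^p,$$
we obtain, uniformly on $[1,x^*]$,
$$\mathcal Kw_k(x)=-2\pi\gamma xW_1(x)\,e^{-k\ell}\sum_\pm e^{\pm(k+1)u}(1-e^{\pm2u-2\ell})^p+O(e^{-2k\ell}).$$
On $E$ the function $u$ is imaginary and $W_1$ is bounded. Therefore
$$\|A_{10}w_k\|_\infty\le Ce^{-k\ell}. \tag{S.9}$$

On $[x_4,x^*]$ the function $W_1$ is positive, so the leading term is negative and of exact order $e^{-k(\ell-u)}$. Let $f$ be a fixed bounded function that exceeds a positive constant near $z=1$. In $\langle A_{11}w_k,f\rangle$, the integrand has one sign on a fixed neighbourhood of $1$. The interval $[1-1/k,1]$ contributes at least $ce^{-k\ell\omega_1}/k$ in absolute value, and the contribution from outside the neighbourhood is exponentially smaller. Thus, for large $k$,
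$$|\langle A_{11}w_k,f\rangle|\ge c_f\,e^{-k\ell\omega_1}/k. \tag{S.10}$$

Fix an integer $L$ with $(L-1)\omega_1\ge2$. The functions $w_k\cos(Lk\varphi)$ and $w_k\cos(2Lk\varphi)$ are combinations, with fixed coefficients, of terms $\varphi'\cos j\varphi$ with $j\ge(L-1)k-2p-2$. For large $k$ they have integral zero. By (S.1) and (S.2),
$$\|A_{1t}\{w_k\cos(aLk\varphi)\}\|_\infty\le Ce^{-2k\ell}\qquad(a=1,2;\ t=0,1). \tag{S.11}$$

**The two laws.** Let $k$ be $\lceil\log n/(2\ell)\rceil$ or the next integer, so that $e^{-k\ell}$ has exact order $n^{-1/2}$. Put $\lambda=\lambda_0k^{-2s}$ and $\delta=\delta_0k^{-4s}$.

Under $P_0$, take $P(T=1)=\rho_1=\rho_2=1/2$ and
$$f_{10}=f_{20}=1,\qquad f_{21}(z)=\tfrac12+z,\qquad f_{11}=\{1+\lambda\cos(Lk\varphi)\}/Z,$$
where $Z$ is the normalizing constant. Obtain $P_1$ by replacing $f_{1t}$ with $f_{1t}(1+\nu)$ and $\rho_1$ with $\rho_1/(1+\nu)$, where
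$$\nu=\delta w_k\{1-2\lambda^{-1}\cos(Lk\varphi)\}.$$
The same $\nu$ is used in both arms, so Mechanism 1 is preserved. Multiplying out gives
$$\begin{aligned}f_{10}\nu&=\delta w_k-2\delta\lambda^{-1}w_k\cos(Lk\varphi),\\ f_{11}\nu&=\delta Z^{-1}w_k\{(\lambda-2\lambda^{-1})\cos(Lk\varphi)-\cos(2Lk\varphi)\}.\end{aligned} \tag{S.12}$$
Both functions have integral zero. By (S.8), $\nu$ and its first $s$ derivatives are $O(\delta_0/\lambda_0)$. Choosing first $\lambda_0$ and then $\delta_0$ small places both laws in $\mathcal P_1^s(\vartheta)$.

**Indistinguishability.** The products $f_{1t}\rho_1$ agree under the two laws. Hence the observed-data densities agree whenever $R_1=1$. For $(R_1,R_2)=(0,1)$, the density at $(t,y,z)$ is
$$\tfrac14f_{2t}(z)\int\mu_{ty}(m,z)f_{1t}(m)\{1-\rho_1(m)\}\,dm.$$
This is bounded away from zero under $P_0$. Under $P_1$, the integral changes by $\pm A_{1t}(f_{1t}\nu)(z)$. By (S.9), (S.11) and (S.12), the change is at most $C\delta_0n^{-1/2}$, with $C$ independent of $\delta_0$. The pattern $(0,0)$ is obtained by integrating the same expression over $z$.

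The chi-squared divergence for one observation is therefore at most $C\delta_0^2/n$. For small $\delta_0$, the laws of the whole sample are at total variation distance at most $1/2$. By Le Cam's two-point argument, every estimator then errs by at least half the difference in $\theta$, with probability at least $1/4$, under one of the two laws.

**Separation of the effects.** By (S.9), (S.11) and (S.12), the means $\psi_{000}$ and $\psi_{11t''}$ change by $O(n^{-1/2})$. The mean $\psi_{10t''}$ changes by $\delta\langle A_{11}w_k,f_{2t''}\rangle+O(n^{-1})$. Each effect thus changes by
$$\pm\delta\langle A_{11}w_k,f\rangle+O(n^{-1/2}).$$
Here $f=1$ for $\mathrm{NDE}$, $\mathrm{NIE}$ and $\mathrm{NIE}_{M_1}$, and $f(z)=z-1/2$ for $\mathrm{NIE}_{M_2}$ and $\mathrm{MI}$. By (S.10), every change has absolute value at least $cn^{-\omega_1/2}(\log n)^{-1-4s}$. This proves part (1).

**Separation of the prevalence.** Take $s=0$. We may then use $\lambda_0=1/2$ for every $L$. With $\varphi_0=\varphi(m_0)\in(0,\pi)$,
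$$\int_0^{m_0}w_k=\sum_lq_l\frac{\sin\{(k+l)\varphi_0\}}{k+l}=\frac1k\operatorname{Im}\{e^{\mathrm ik\varphi_0}q(e^{\mathrm i\varphi_0})\}+O(k^{-2}).$$
Both $q(e^{\mathrm i\varphi_0})$ and $\sin\varphi_0$ are nonzero. So, for at least one of the two permitted values of $k$, this integral has absolute value at least $c/k$, where $c$ depends on $m_0$.

The integral of $w_k\cos(Lk\varphi)$ over $[0,m_0]$ is at most $C/(Lk)$ in absolute value, with $C$ independent of $L$. Choose $L$ large. Then (S.12) shows that $P(M_1>m_0\mid T=0)$ changes by at least $c/\log n$. This proves part (2). ∎

*Proof of Remark 1.* Take $s=0$. Replace $f_{10}$ by $f_{10}+\delta_0w_k$, and adjust $\rho_1(\cdot,0,y)$ so that $f_{10}\rho_1(\cdot,0,y)$ is unchanged. Leave everything else as it is. For small $\delta_0$, the new law belongs to the same model. The divergence calculation above applies by (S.9), and (S.10) with $f=f_{20}$ separates the NDE and the NIE. If $\omega_2<\omega_1$, perturb the second mediator instead. ∎
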